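\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Projections Can Beat Every Tractable Norm:\\ An Oracle Separation and a Conditional Lower Bound for Structured Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured sparse signals are usually recovered either by minimizing a sparsity-inducing norm or by alternating gradient steps with projections onto the sparsity model. We show that the second approach can be strictly more powerful once computation is counted. We construct $k$-sparse models in $\R^n$, with $k$ of order $n^{3/4}$, for which $O(k)$ Gaussian measurements and an exact projection oracle give geometric convergence to the signal. On the same models, every norm that can be evaluated to relative accuracy $n^{-1/4}$ with $2^{\sqrt n/10}$ calls to that oracle, and as many bits of advice, needs order $k\log(n/k)$ measurements for exact recovery. This is no better than the $\ell_1$ norm. The oracle lower bound is unconditional, and the obstruction is computational, since a norm that needs only $O(k)$ measurements exists. We then treat explicit models under an unproved hardness hypothesis for planted constraint satisfaction. Under it, no polynomial-time family of norms comes within a constant factor of the best norm for overlapping groups, or for rooted connected subgraphs of directed graphs of out-degree two. On the hard group instances, polynomial-time head and tail projections beat every such family by an unbounded factor.
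\end{abstract}

\section{Introduction}

The nonzero entries of a high-dimensional signal often form a tree, a union of groups, or a connected piece of a network. Such knowledge is described by a \emph{sparsity model}, a family $\M$ of subsets of $[n]$ of size at most $k$. Its value is commonly measured by the number of Gaussian measurements needed to recover a signal. The $\ell_1$ norm ignores the model and uses $O(k\log(en/k))$ measurements. An algorithm that can project onto the model uses $O(k+\log|\M|)$ \cite{baraniuk,blumensath}, which is often $O(k)$.

Zhou and Chen \cite{zhou} sort the available methods into two categories. 1) \textbf{Norm-based methods} encode $\M$ in a convex penalty and solve a convex program \cite{bach}. 2) \textbf{Projection-based methods} access $\M$ through exact or approximate projections \cite{baraniuk,his,hisgraph}. Finding no suitable norm for connected subgraphs, they take the second route and develop \textsc{Graph-IHT} and \textsc{Graph-GHTP}. This raises the question of whether that choice can ever be forced. \emph{If projections onto a model are easy, must there be a tractable norm that recovers it equally well?}

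There is reason to expect so. Exact projection amounts to linear optimization over the unit vectors of the model, so the ellipsoid method turns it into an algorithm for the associated atomic norm \cite{gls,crpw}. That particular norm can fail at exact recovery \cite{tgv}, but one might hope to repair it. We show that in general no tractable repair exists. Our contributions are the following.

\begin{itemize}
\item \textbf{A test that every good norm must implement.} A norm that beats $\ell_1$ by a large constant on certain block models can tell a hidden union of blocks from a random set, using two evaluations (Corollary~\ref{cor:test}). No symmetry, decomposability or particular representation of the norm is assumed.
\item \textbf{An unconditional oracle separation.} For some models, an exact projection oracle gives recovery from $O(k)$ measurements, while every norm computable from that oracle with $2^{n^{\Theta(1)}}$ calls and advice bits, for a suitable exponent, needs order $k\log(n/k)$ (Theorem~\ref{thm:oracle}). The $\ell_1$ norm shows that the gap cannot be larger.
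\item \textbf{Conditional hardness for explicit models.} Under Hypothesis~\ref{hyp}, polynomial-time norms lose an unbounded factor for overlapping groups (Theorem~\ref{thm:groups}) and for rooted connected subgraphs of directed graphs (Corollary~\ref{cor:digraph}).
\end{itemize}

These results concern exact recovery with a regularizer that is fixed before the measurements are drawn. The graph result uses directed edges, and we claim no lower bound for the undirected model of \cite{zhou}.

Section~\ref{sec:form} gives the definitions, and Section~\ref{sec:alg} gives two upper bounds for comparison. Section~\ref{sec:theory} proves the oracle separation, and Section~\ref{sec:app} treats explicit models. Earlier work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean norm, $\one_S$ for the indicator vector of $S$, and $x_S$ for $x$ with the entries outside $S$ set to zero. For weights $w$ we put $w(S)=\sum_{v\in S}w_v$. Logarithms are natural unless a base is shown, and $c,C,c_1,C_0$ are positive absolute constants.

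\subsection{Models, projections and regularizers}

A \emph{signal} of $\M$ is a vector whose support is contained in a member of $\M$. The \emph{exact projection oracle} takes $b\in\R^n$ and returns the set $S\in\M$ that maximizes $\|b_S\|$. Ties go to the set with the largest $\sum_{v\in S}2^{-v}$. Thus $b_S$ is a nearest signal to $b$.

A \emph{gauge} is a finite, convex, positively homogeneous function $\Omega$ on $\R^n$ that is positive away from the origin. Every norm is a gauge. Throughout, $A$ is an $m\times n$ matrix with independent $N(0,1/m)$ entries.

\begin{definition}
A gauge $\Omega$ \emph{recovers $x$ from $m$ measurements} if, with probability at least $1/2$,
\[
x\in\arg\min\{\Omega(z):Az=Ax\}.
\]
We write $m(\Omega,\M)$ for the least $m\ge1$ from which $\Omega$ recovers each signal of $\M$.
\end{definition}

This requirement is weak, which strengthens the lower bounds. The minimizer need not be unique, and the successful event may depend on $x$.

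Two conventions above cost no generality. First, for fixed $A$ the vectors $x$ that are minimizers form a closed set, so recovery passes to limits by Fatou's lemma. Requiring recovery only when $\supp(x)\in\M$, as in \cite{zhou}, therefore gives the same value of $m(\Omega,\M)$.

Second, let $\Phi$ be a finite convex regularizer whose sublevel set $\{\Phi\le\Phi(0)+1\}$ is bounded. If $\Phi$ recovers all signals, then so does the gauge of this set, as one sees by scaling a signal onto its boundary. That gauge can be evaluated from $\Phi$ by bisection.

\subsection{Problem statement}

A program \emph{evaluates $\Omega$ to accuracy $\varepsilon$} if on each rational input $z$ it returns a number $\widehat\Omega(z)$ with
\[
\Omega(z)\le\widehat\Omega(z)\le(1+\varepsilon)\Omega(z).
\]
We ask how small $m(\Omega,\M)$ can be when $\Omega$ can be evaluated efficiently. We use two notions of efficiency.

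In the oracle setting, a \emph{$q$-bounded program} is a deterministic program, in some fixed language, that is at most $q$ bits long and calls the projection oracle at most $q$ times per input. Its running time is unrestricted. It may be chosen with full knowledge of $\M$, so it can store the result of arbitrary preprocessing.

In the explicit setting, a \emph{polynomial-time family} assigns a gauge to each instance of a class of models. A single deterministic algorithm, given the instance, $z$ and $\varepsilon$, evaluates that gauge in time polynomial in the input length and $1/\varepsilon$.

\section{Algorithms}\label{sec:alg}

\subsection{Recovery by projections}

Let $\G$ be a list of $M$ subsets of $[n]$, called \emph{groups}, each of size at most $B$. Let $\M(\G,s)$ consist of the unions of $s$ groups, with repetitions allowed. Any model has this form with $s=1$.

Given weights $w\ge0$, a \emph{greedy step} adds the group of largest uncovered weight. After $\ell$ steps the covered set $\Gamma$ satisfies \cite{nwf}
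\begin{equation}\label{eq:greedy}
w(\Gamma)\ge(1-e^{-\ell/s})\,w(S)\qquad\text{for all } S\in\M(\G,s).
\end{equation}
For $s'\ge s$, a \emph{tail oracle of size $s'$} maps $b$ to a set $\mathrm T(b)$ that is covered by $s'$ groups and satisfies
\[
\|b-b_{\mathrm T(b)}\|^2\le3\min_{S\in\M(\G,s)}\|b-b_S\|^2 .
\]
Let the head oracle $\mathrm H(z)$ be the result of $20s'$ greedy steps with weights $z_v^2$. Given $y=Ax$, start from $x^0=0$ and iterate
\begin{equation}\label{eq:iht}
z=A^{\mathsf T}(y-Ax^i),\qquad b=x^i+z_{\mathrm H(z)},\qquad x^{i+1}=b_{\mathrm T(b)}.
\end{equation}
This is \textsc{AM-IHT} \cite{his}, the least-squares case of \textsc{Graph-IHT}. We recall its analysis from \cite{his} with our constants.

\begin{proposition}\label{prop:iht}
If $m\ge Cs'(B+\log M)$, then with probability at least $1-e^{-cm}$ we have $\|x^i-x\|\le2^{-i}\|x\|$ for all $i$ and all signals $x$ of $\M(\G,s)$.
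\end{proposition}

\begin{proof}
The Gaussian singular value bound \cite{vershynin} and a union bound show that, with the stated probability, $A_Q^{\mathsf T}A_Q$ is within $0.001$ of the identity in operator norm for every union $Q$ of $22s'$ groups. Here $A_Q$ consists of the columns in $Q$.

Put $h=x-x^i$, $\Gamma=\mathrm H(z)$ and $Q=\Gamma\cup\supp(h)$. Then $\|(z-h)_Q\|\le0.001\|h\|$. Since $2s'$ groups cover $\supp(h)$, inequality \eqref{eq:greedy} gives $\|z_\Gamma\|\ge0.999\|z_{\supp(h)}\|$. Hence $\|h_\Gamma\|\ge0.997\|h\|$, and
\[
\|x-b\|\le\|h-h_\Gamma\|+\|(h-z)_\Gamma\|\le0.08\|h\|.
\]
Finally, $\|x-x^{i+1}\|\le(1+\sqrt3)\|x-b\|\le\|h\|/2$.
\end{proof}

\subsection{Recovery by a norm with unlimited computation}

The next auxiliary fact shows that our lower bounds come from computation and not from convexity alone. Its proof uses the familiar device of repeatedly deleting vertices of low degree.

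\begin{proposition}\label{prop:exist}
Every model $\M$ with sets of size at most $k$ has a norm with $m(\Omega,\M)\le C(k+\log|\M|)$.
\end{proposition}

\begin{proof}
Let $g$ be a standard Gaussian vector and put $\bar g_v=\lceil g_v^2\rceil$. The \emph{mass} of a set of positive integer vectors is the probability that it contains $\bar g$. By Chernoff's bound and a union bound, there are an integer $t=O(k+\log|\M|)$ and a finite set $\mathcal U$ of mass at least $1/2$ such that $u(S)\le t$ for all $u\in\mathcal U$ and $S\in\M$. At most $L=|\M|2^t$ pairs $(S,u_S)$ occur.

While the members of $\mathcal U$ that share some pair have mass in $(0,1/(4L))$, delete them. Each pair causes at most one deletion, so mass at least $1/4$ survives. With the surviving set, define
\[
\Omega(z)=\max_{u\in\mathcal U}\sum_v\sqrt{u_v}\,|z_v|.
\]
Let $\supp(x)\subseteq S\in\M$, and let $u$ attain the maximum at $x$. With probability at least $1/(4L)$ we have $\bar g\in\mathcal U$ and $\bar g_S=u_S$. In that event, consider the vector that equals $g$ off $S$ and equals $\pm\sqrt{u_v}$ on $S$, with signs matching $x$. It lies in $\partial\Omega(x)$ and is within $2\sqrt t$ of $g$. Gaussian concentration now gives
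\[
\E\operatorname{dist}(g,\partial\Omega(x))\le2\sqrt t+\sqrt{2\log(4L)}=O\big(\sqrt{k+\log|\M|}\big).
\]
If this expectation is at most $\omega$, then $\Omega$ recovers $x$ from $C(\omega^2+1)$ measurements \cite{crpw}.
\end{proof}

\section{Theoretical Analysis of Norm-Based Methods}\label{sec:theory}

\begin{theorem}\label{thm:oracle}
Let $J\ge2^{12}$ be a power of two and let $d\ge J^2$ be an integer. Put $n=J^2d$, $k=6Jd$ and $q=\lfloor2^{d/10}\rfloor$. There is a model $\M$ on $[n]$, with at most $2^k$ sets of size at most $k$, for which the following hold.
\begin{enumerate}
\item[(a)] If $m\ge Ck$, then with probability at least $1-e^{-cm}$, iteration \eqref{eq:iht} halves the error at each step for every signal. It uses $21$ calls to the exact projection oracle per step.
\item[(b)] Some norm has $m(\Omega,\M)\le Ck$.
\item[(c)] Every gauge that a $q$-bounded program evaluates to accuracy $1/J$ has $m(\Omega,\M)\ge ck\log(n/k)$.
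\end{enumerate}
\end{theorem}

The choice $d=J^2$ gives $k=6n^{3/4}$ and $q=\lfloor2^{\sqrt n/10}\rfloor$. The proof needs four lemmas. The first three turn a good gauge into a test, and the fourth shows that the oracle cannot carry out this test.

\subsection{A good gauge recognizes hidden rows}

In this subsection $J\ge2^{12}$ is a power of two, $d\ge1$ is arbitrary, $r=Jd$ and $n=Jr$.

A \emph{grid} is a partition of $[n]$ into \emph{rows} $R_1,\dots,R_J$ of size $r$, together with a partition of each $R_j$ into \emph{cells} $Z_{j,1},\dots,Z_{j,J}$. It is \emph{balanced} if every cell has between $1$ and $2d$ elements. A \emph{pattern} is a function $a$ from a set $I(a)\subseteq[J]$ to $[J]$. It selects one cell in each of the rows in $I(a)$. We write
\[
Z_a=\bigcup_{j\in I(a)}Z_{j,a(j)},\qquad x_a=\one_{Z_a},\qquad R_I=\bigcup_{j\in I}R_j .
\]
A \emph{trial} is a pair $(a,j)$ with $1\le|I(a)|\le J/2$ and $j\notin I(a)$. The numbers of patterns and of trials are both at most $K=J^{2J}$. The \emph{real row} of a trial is $R_j$. Its \emph{fake row} $\widetilde R$ is a uniformly random $r$-subset of $[n]\setminus R_{I(a)}$, drawn with fresh randomness.

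The vector $x_a+\one_{R_j}/J$ is an average of pattern vectors, so convexity limits its cost. In contrast, a good gauge must charge heavily for $x_a+\one_{\widetilde R}/J$, because there are too many fake rows.

\begin{lemma}\label{lem:real}
For every gauge and every balanced grid, some trial satisfies
\[
\Omega(x_a+\one_{R_j}/J)\le(1+4/J)\,\Omega(x_a).
\]
\end{lemma}

\begin{proof}
Suppose not. The vector $x_a+\one_{R_j}/J$ is the average of the $J$ vectors $x_{a'}$ in which $a'$ extends $a$ to row $j$. So in every trial some such extension has $\Omega(x_{a'})>(1+4/J)\Omega(x_a)$.

Let $a_0$ maximize $\Omega(x_a)$ among the patterns with $J/4$ rows. Extending it $J/4$ times gives a pattern $a$ with
\[
\Omega(x_a)>(1+4/J)^{J/4}\,\Omega(x_{a_0})\ge2\,\Omega(x_{a_0}).
\]
But $x_a-x_{a_0}$ is also the vector of a pattern with $J/4$ rows. Subadditivity gives $\Omega(x_a)\le2\Omega(x_{a_0})$, a contradiction.
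\end{proof}

Call $h$ a \emph{descent direction} at $x$ if $\Omega(x+th)<\Omega(x)$ for some $t>0$. The next lemma is a version of the standard Gaussian width converse \cite{almt}.

\begin{lemma}\label{lem:pack}
Suppose that $\Omega$ recovers $x$ from $m\ge1$ measurements. Let $\mathcal H$ be a nonempty finite set of descent directions at $x$, with lengths at most $\rho$ and pairwise distances at least $\delta$. Then $\log|\mathcal H|\le C_0m\rho^2/\delta^2$.
\end{lemma}

\begin{proof}
Let $G=\sqrt m\,A$ and
\[
F=\min_{\|y\|=1}\max_{h\in\mathcal H}\langle y,Gh\rangle .
\]
A convex combination of descent directions is a descent direction. So whenever $x$ is a minimizer, $0\notin\operatorname{conv}(G\mathcal H)$, and separation gives $F<0$. Thus $F$ has a nonpositive median. It is a $\rho$-Lipschitz function of $G$, so its variance is at most $\rho^2$. Hence $\E F\le\rho$.

Take independent standard Gaussians $\gamma\in\R$, $g\in\R^n$ and $g'\in\R^m$, and set
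\[
X_{y,h}=\langle y,Gh\rangle+\gamma\|h\|,\qquad Y_{y,h}=\langle g,h\rangle+\|h\|\langle g',y\rangle .
\]
Then
\[
\E X_{y,h}X_{y',h'}-\E Y_{y,h}Y_{y',h'}=(1-\langle y,y'\rangle)(\|h\|\|h'\|-\langle h,h'\rangle).
\]
This is nonnegative, and it vanishes when $y=y'$. Under these two conditions Gordon's inequality \cite{gordon} states that $\E\min_y\max_hX_{y,h}\ge\E\min_y\max_hY_{y,h}$. The left side is at most $2\rho$, so
\[
\E\max_{h\in\mathcal H}\langle g,h\rangle\le\rho(\sqrt m+2).
\]
Sudakov's inequality \cite{vershynin} bounds this expectation below by $c\delta\sqrt{\log|\mathcal H|}$.
\end{proof}

\begin{lemma}\label{lem:fake}
Let $c_1=1/(400C_0)$. Fix a trial in a balanced grid, and suppose that $\Omega$ recovers $x_a$ from $m$ measurements, where $1\le m\le c_1r\log J$. Then
\[
\Pr\big[\Omega(x_a+\one_{\widetilde R}/J)\le(1+8/J)\,\Omega(x_a)\big]\le e^{-r}.
\]
\end{lemma}

\begin{proof}
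Let $\mathcal R$ be the family of values of $\widetilde R$ that satisfy the inequality, and assume it is nonempty. For $R\in\mathcal R$ put $h_R=\one_R-9x_a$. Since
\[
x_a+\frac{h_R}{J+9}=\frac{x_a+\one_R/J}{1+9/J},
\]
the vector $h_R$ is a descent direction at $x_a$. Balance gives $\|x_a\|^2\le r$, so $\|h_R\|\le10\sqrt r$.

Choose a maximal subfamily $\mathcal R'\subseteq\mathcal R$ with pairwise intersections of size at most $r/2$. Its directions are at least $\sqrt r$ apart. By Lemma~\ref{lem:pack}, $|\mathcal R'|\le e^{100C_0m}\le J^{r/4}$.

Every member of $\mathcal R$ meets some member of $\mathcal R'$ in more than $r/2$ elements. The fake row is drawn from at least $Jr/2$ coordinates, so it contains $\ell$ given coordinates with probability at most $(2/J)^\ell$. Therefore
\[
\Pr[\widetilde R\in\mathcal R]\le J^{r/4}\cdot2^r(2/J)^{r/2}=(64/J)^{r/4}\le e^{-r}.\qedhere
\]
\end{proof}

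Given an evaluation program, the \emph{row test} accepts the input $(x_a,R)$ if
\[
\widehat\Omega(x_a+\one_R/J)\le(1+6/J)\,\widehat\Omega(x_a).
\]

\begin{corollary}\label{cor:test}
Let the grid be balanced and let every $x_a$ be a signal of $\M$. Suppose that $m(\Omega,\M)\le c_1r\log J$ and that $\Omega$ is evaluated to accuracy $1/J$. On a uniformly random trial, the row test accepts the real row with probability at least $1/K$, and the fake row with probability at most $e^{-r}$.
\end{corollary}

\begin{proof}
Combine Lemmas~\ref{lem:real} and~\ref{lem:fake} with the inequalities $(1+1/J)(1+4/J)\le1+6/J$ and $(1+1/J)(1+6/J)\le1+8/J$.
\end{proof}

\subsection{An exact oracle that hides the rows}

A pattern covers only about a $1/J$ fraction of a row, as a random set of density $1/J$ does. We can therefore hide the patterns among a much larger number of random sets.

A \emph{component} is the following random model. Choose the rows uniformly at random, and put each coordinate in a uniformly random cell of its row, independently. For every $I\subseteq[J]$, independently draw a list $\mathcal D_I$ of $2^{d(J-|I|)}$ independent subsets of $[n]$. Each of these subsets contains each coordinate independently with probability $1/J$. The sets of the component are
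\[
S(a,D)=Z_a\cup(D\setminus R_{I(a)}),\qquad a\text{ a pattern},\quad D\in\mathcal D_{I(a)}.
\]
There are at most $K2^r$ of them, and every $x_a$ is a signal.

\begin{lemma}\label{lem:hide}
Fix a trial $(a,j)$ and a deterministic procedure that makes at most $Q\ge1$ calls to the projection oracle of a random component. Its acceptance probabilities on $(x_a,R_j)$ and on $(x_a,\widetilde R)$ differ by at most $6Kn^2Q2^{-d}$.
\end{lemma}

\begin{proof}
Put $I=I(a)$. Call a pattern $a'$, and each set $S(a',D)$, \emph{visible} if $I(a')\subseteq I$, and \emph{hidden} otherwise. Let $\mathcal V$ consist of the cells in the rows of $I$ and the lists $\mathcal D_{I'}$ with $I'\subseteq I$. Then $\mathcal V$ determines $x_a$ and all visible sets.

The pairs $(\mathcal V,R_j)$ and $(\mathcal V,\widetilde R)$ have the same law. So the two acceptance probabilities are equal if the oracle maximizes over visible sets only. We show that, for either input, this restriction changes the run with probability at most $3Kn^2Q2^{-d}$.

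\emph{Visible sets meet every large halfspace.} For a visible pattern $a'$, let $\nu_{a'}$ be the law of the union of $Z_{a'}$ with a random subset of $[n]\setminus R_{I(a')}$ that includes each element independently with probability $1/J$. Given the grid, the sets $S(a',D)$ are $\ell_{a'}=2^{d(J-|I(a')|)}$ independent samples from $\nu_{a'}$.

A \emph{halfspace} is a family $\{S:w(S)>\theta\}$ with $w\in\R^n$ and $\theta\in\R$. There are at most $2^{n^2}$ such families \cite{cover}. Let $\mathcal E$ be the event that, for every visible $a'$, every halfspace of $\nu_{a'}$-measure at least $2n^2/\ell_{a'}$ contains a visible set. This event is determined by $\mathcal V$. It fails with probability at most $K2^{n^2}e^{-2n^2}\le K2^{-d}$.

\emph{Each hidden set looks like a visible one.} Condition on $\mathcal V$, on all the rows and on $\widetilde R$, and assume $\mathcal E$. Let $a''$ be a hidden pattern, and let $a'$ be its restriction to $I(a'')\cap I$. Each set $S(a'',D)$ has conditional law exactly $\nu_{a'}$. Indeed, a coordinate in a row of $I(a'')\setminus I$ is included when its cell is the selected one. A coordinate outside $R_{I(a'')}$ is included when it lies in $D$. These events are conditionally independent and have probability $1/J$. Moreover, $|I(a'')|>|I(a')|$, so at most $2^{-d}\ell_{a'}$ sets have pattern $a''$.

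\emph{Hidden sets are rarely returned.} The conditioning fixes all queries of the restricted run. For a query $b$, the oracle orders sets by the weights $b_v^2+\epsilon2^{-v}$ with $\epsilon>0$ small enough. So the sets that beat the best visible set form a halfspace containing no visible set. By $\mathcal E$, this halfspace has $\nu_{a'}$-measure less than $2n^2/\ell_{a'}$ for each visible $a'$. A union bound shows that it contains a hidden set with probability at most $2Kn^22^{-d}$.

If this happens for none of the queries, the restricted and unrestricted runs coincide. They therefore differ with probability at most $K2^{-d}(1+2n^2Q)\le3Kn^2Q2^{-d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

A program could store one grid in its text, so we use many. Put $N=2^{\lfloor d/5\rfloor}$. Let $X=(X_1,\dots,X_{N^2})$ be independent components, each recorded with its grid and lists, and let $\M$ be the union of their families of sets. Our assumptions give $K\le2^{d/100}$ and $n^2\le2^{d/100}$. In particular $|\M|\le N^2K2^r\le4^r\le2^k$.

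Call $X$ \emph{typical} if all its grids are balanced and all its sets have size at most $k=6r$. The size of each set is binomial with mean $r$, and the size of each cell is binomial with mean $d$. By Chernoff's bound, $X$ is atypical with probability at most
\[
4^r2^{-6r}+2N^2J^2e^{-d/3}<1/2 .
\]
For typical $X$, part (a) is Proposition~\ref{prop:iht} with $s=s'=1$, since each greedy step and each tail step takes one oracle call. Part (b) is Proposition~\ref{prop:exist}.

For part (c), note that $r\log J\ge(k/6)\log(n/k)$. Suppose, for a contradiction, that every typical $X$ has a $q$-bounded program $\pi(X)$ that evaluates to accuracy $1/J$ a gauge with $m(\Omega,\M)\le c_1r\log J$. Set $\pi(X)=\bot$ for atypical $X$. Then $\pi$ takes at most $2^{q+1}$ values.

Choose a component index $i$ and a trial uniformly at random. Run the row test with program $\pi$ on the real or the fake row of that trial in the grid of $X_i$. The test rejects if $\pi=\bot$, or if an evaluation exceeds $q$ calls or returns no number. By Corollary~\ref{cor:test},
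\begin{equation}\label{eq:adv}
\Pr[\text{accept real}]-\Pr[\text{accept fake}]\ge\frac1{2K}-e^{-r}\ge\tfrac14\,2^{-d/100}.
\end{equation}
We now change both experiments in two steps.

\emph{Step 1: remove a few components.} Choose a uniformly random set $U$ of $N$ indices that contains $i$. Remove the components in $U\setminus\{i\}$ from the oracle, leaving $\pi$ unchanged. Assign to each of the at most $2q$ answers of the original run one component that contains it. The run is unchanged if none of these components is removed. Given the original experiment, each component other than $X_i$ is removed with probability $1/(N+1)$. So each acceptance probability changes by at most $2q/N$.

\emph{Step 2: make the program independent of the tested component.} The experiments now depend on $X$ only through $\pi$, $X_{U^c}$ and $X_i$. For fixed $U$, independence of the components gives the mutual information bound
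\[
\sum_{i\in U}\operatorname{MI}(X_i;\pi,X_{U^c})\le\operatorname{MI}(X_U;\pi\mid X_{U^c})\le(q+1)\log2 .
\]
Replace $X_i$ by an independent component $X'$, both in the oracle and in the input, again leaving $\pi$ unchanged. Given $U$, the index $i$ is uniform on $U$. By the inequalities of Pinsker and Jensen, each acceptance probability changes by at most $\sqrt{(q+1)/N}$.

Now condition on $U$, $i$, $\pi$, $X_{U^c}$ and the trial. An oracle call can be answered by calling the oracle of $X'$ once and comparing its answer with the fixed sets of $X_{U^c}$. So Lemma~\ref{lem:hide} applies with $Q=2q$. The left side of \eqref{eq:adv} is therefore at most
\[
\frac{4q}N+2\sqrt{\frac{q+1}N}+12Kn^2q2^{-d}\le8\cdot2^{-d/10}+4\cdot2^{-d/20}+12\cdot2^{-0.88d}.
\]
Since $d\ge2^{24}$, this contradicts \eqref{eq:adv}. Hence some typical $X$ satisfies (c). \hfill$\square$

\section{Applications to Overlapping Groups and Connected Subgraphs}\label{sec:app}

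We now replace the oracle by an explicit list of groups. The rows will be hidden by a planted constraint satisfaction problem.

\subsection{The hardness hypothesis}

Let $\F$ be the field with $J$ elements. A \emph{sample} is a list of pairs $(i_\xi,y_\xi)\in[d]\times\F$, indexed by $\xi\in\F^2$, in which the $i_\xi$ are independent and uniform. In a \emph{null} sample, the $y_\xi$ are also independent and uniform. For a \emph{planted} sample with secret $\sigma\in\F^d$, draw a uniformly random affine function $f:\F^2\to\F$ and set
\[
y_\xi=\sigma_{i_\xi}+f(\xi).
\]
Then \emph{corrupt} each $y_\xi$ independently with probability $1/2$, replacing it by a fresh uniform value.

\begin{hypothesis}\label{hyp}
Fix a power of two $J$ and a positive integer $\Delta$. As $d\to\infty$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $\Delta d$ independent null samples from $\Delta d$ planted samples drawn independently with a common uniform secret.
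\end{hypothesis}

This hypothesis is unproved. It concerns a noisy problem with constant alphabet, constant arity and linearly many constraints, in which the values of $f$ are pairwise independent. It is a planted relative of the assumptions of Feige \cite{feige}, Alekhnovich \cite{alekhnovich} and Barak, Kindler and Steurer \cite{bks}. Evidence for assumptions of this type includes statistical query lower bounds \cite{fpv} and sum-of-squares lower bounds for refutation \cite{kmow}.

\subsection{Overlapping groups}

For $M$ groups of size at most $B$, put $m_0=s(B+\log M)$. By Proposition~\ref{prop:exist}, some norm recovers $\M(\G,s)$ from $O(m_0)$ measurements.

\begin{theorem}\label{thm:groups}
Assume Hypothesis~\ref{hyp}, and let $\Omega_{\G,s}$ be any polynomial-time family of gauges. For every power of two $\lambda\ge8$ there are arbitrarily large instances $(\G,s)$ on which both of the following hold.
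\begin{enumerate}
\item[(a)] Iteration \eqref{eq:iht}, with polynomial-time head and tail oracles, has the guarantee of Proposition~\ref{prop:iht} whenever $m\ge Cm_0\log\lambda$.
\item[(b)] $m(\Omega_{\G,s},\M(\G,s))\ge c\lambda m_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the constants
\[
J=2^{\lambda^2},\qquad t=J^2,\qquad p=J^{-3J}2^{-t}\ge4^{-t},\qquad\Delta=\frac{\lambda}{pJ}.
\]
Let $d$ be large, $r=Jd$ and $n=Jr$. Put
\[
h=\lceil\log_2n\rceil,\qquad B=th,\qquad h'=B/\lambda^2,\qquad s=\lfloor6\lambda r/B\rfloor .
\]
The numbers $1/p$, $\Delta$ and $h'$ are integers.

\emph{The instances.} Identify $[n]$ with $[J]\times[d]\times\F$ by a uniformly random bijection, which is not revealed in the instance. For each $j\in[J]$, independently draw a secret $\sigma^j$ and a sequence of $\Delta d$ planted samples. The coordinate $(j,i,y)$ belongs to row $j$ and to cell $y-\sigma^j_i$ of that row, where cells are now indexed by $\F$. Every cell has exactly $d$ elements.

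For each $e\in[\Delta d]$ form a \emph{bundle} of $t$ coordinates, possibly with repetitions, as follows. For each $\xi\in\F^2$, choose a row $j$ uniformly and independently, and include $(j,i_\xi,y_\xi)$, where $(i_\xi,y_\xi)$ is entry $\xi$ of sample $e$ in sequence $j$.

Cut the list of bundles into consecutive windows of length $h/p$. Cut the list $1,\dots,n$ into consecutive windows of length $J^2h'$. The last window of each list may be shorter. The groups are
\begin{itemize}
\item all unions of at most $h$ bundles from one bundle window, and
\item all sets of at most $h'$ coordinates from one coordinate window.
\end{itemize}
Each group has size at most $B$. A window contributes at most $\max\{(e/p)^h,(eJ^2)^{h'}\}\le e^{2B}$ groups, where $e$ here is Euler's number. So $M\le e^{3B}$ for large $d$, and the groups can be listed in time polynomial in $d$. Also
\begin{equation}\label{eq:m0}
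m_0\le4sB\le24\lambda r .
\end{equation}

There are at most $\lambda r/B+1$ windows of each kind. Covering each window separately shows the following.
\begin{enumerate}
\item[(i)] Any $2\lambda r/t$ bundles are covered by at most $3\lambda r/B+1$ groups.
\item[(ii)] Any $r/\lambda$ coordinates are covered by at most $2\lambda r/B+1$ groups.
\end{enumerate}
For large $d$ these two bounds add up to at most $s$.

\emph{Part (a) holds for every such instance.} We construct a tail oracle of size $O(s\log\lambda)$. Given $b\ne0$, put $w_v=b_v^2$ and $\ell=r/(2\lambda)$. For a threshold $\theta>0$, run $s\lceil\log(12\lambda^2)\rceil$ greedy steps with the weights $w'_v=\min(w_v,\theta)$. Then add the $2\ell$ uncovered coordinates of largest weight $w_v$, or all of them if fewer remain. By (ii), $O(s\log\lambda)$ groups cover the result. Try all thresholds $\theta=2^iw_v/\ell$ with $w_v>0$ and $0\le i\le h$, and return the result of largest weight $w$.

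Let $\tau=\min_{S\in\M(\G,s)}w([n]\setminus S)$. By \eqref{eq:greedy}, the greedy steps leave uncovered $w'$-weight at most
\[
\tau+\frac{sB\theta}{12\lambda^2}\le\tau+\ell\theta .
\]
If $\tau>0$, then $w_v\le\tau\le nw_v$ for some $v$, so one of the thresholds lies in $[\tau/\ell,2\tau/\ell]$. For it, the displayed bound is at most $\min(2\ell\theta,3\tau)$. At most $2\ell$ uncovered coordinates then have $w_v\ge\theta$. All of these are added, and the weight that remains is at most $3\tau$.

If $\tau=0$, use the smallest threshold. It is at most every positive weight, so at most $\ell$ nonzero coordinates remain uncovered, and all are added. Thus we have a tail oracle, and Proposition~\ref{prop:iht} gives (a).

\emph{The pattern vectors are signals.} Fix a pattern $a$ with $I(a)=[J]$. Call a bundle \emph{good} if, for every $j$, its sample in sequence $j$ uses the constant function $f=a(j)$, and none of the $t$ entries it uses was corrupted. Given the secrets and the bijection, bundles are good independently with probability $p$. The entries of the good bundles are independent and uniform on $Z_a$, a set of size $r$.

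The expected number of good bundles is $p\Delta d=\lambda r/t$. With probability $1-o(1)$ their number lies between $\lambda r/(2t)$ and $2\lambda r/t$. Given any such number, the expected number of points of $Z_a$ that they miss is at most $re^{-\lambda/2}\le r/(2\lambda)$. By the bounded differences inequality, they miss at most $r/\lambda$ points with probability $1-o(1)$. In that case (i) and (ii) show that $s$ groups cover $Z_a$.

The number of patterns is constant, and every pattern extends to all rows. So with probability $1-o(1)$ every $x_a$ is a signal of $\M(\G,s)$.

\emph{Part (b).} Take $c=c_1(\log2)/24$, and suppose that (b) fails on all our instances with large $d$. By \eqref{eq:m0}, $c\lambda m_0\le c_1r\log J$. The row test runs in polynomial time. By Corollary~\ref{cor:test}, on a random instance and a random trial it accepts the real row with probability at least $1/K-o(1)$, and the fake row with probability $o(1)$.

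Now fix a trial $(a,j)$ and put $I=I(a)$. Replace the sample sequences of the rows outside $I$ by null sequences, one row at a time. By Hypothesis~\ref{hyp}, each replacement changes each acceptance probability by $o(1)$. Indeed, a distinguisher that is given one sequence can draw the bijection and all the other sequences itself. It can then construct the groups, $x_a$, $R_j$ and $\widetilde R$, none of which requires the secret of the given sequence.

After these replacements, condition on the bijection restricted to the rows in $I$. Whatever the rest of the bijection is, the bundle entries that do not come from these rows are independent and uniform on $[n]\setminus R_I$. So the groups and $x_a$ are conditionally independent of how $[n]\setminus R_I$ is split into rows. Hence $(\G,x_a,R_j)$ and $(\G,x_a,\widetilde R)$ have the same law.

Thus the two original acceptance probabilities differ by $o(1)$ for each of the finitely many trials. This contradicts the gap $1/K-o(1)$.
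\end{proof}

\subsection{Connected subgraphs of directed graphs}

Let $\mathbb G$ be a directed graph with a root and with out-degree at most two. Let $\M(\mathbb G,k)$ consist of the sets of at most $k$ vertices that contain the root and whose induced subgraph has a path from the root to every member. This is the natural model for a process that spreads from a source along directed links.

A breadth-first search describes each such set with two bits per vertex, so $|\M(\mathbb G,k)|\le4^k$. By Proposition~\ref{prop:exist}, some norm needs only $O(k)$ measurements.

\begin{corollary}\label{cor:digraph}
Under Hypothesis~\ref{hyp}, the ratio $m(\Omega_{\mathbb G,k},\M(\mathbb G,k))/k$ is unbounded for every polynomial-time family of gauges. This holds even for acyclic graphs.
\end{corollary}

\begin{proof}
Given $(\G,s)$, build a binary tree directed away from its root, with depth at most $\lceil\log_2M\rceil$ and one leaf per group. Add the coordinates $[n]$ as sinks. From the leaf of each group, start a directed path with one new vertex per element of the group, and give that vertex an arc to its element.

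Every union of $s$ groups lies in a member of $\M(\mathbb G,k)$, where
\[
k=s(\lceil\log_2M\rceil+1+2B)\le4m_0 .
\]
Restrict $\Omega_{\mathbb G,k}$ to vectors supported on $[n]$. A minimizer supported there remains a minimizer after the restriction. So a bounded ratio would give a polynomial-time family for groups that uses $O(m_0)$ measurements, contrary to Theorem~\ref{thm:groups}(b).
\end{proof}

\section{Related Work}\label{sec:rel}

\noindent\textbf{A. Projection-based recovery.} Recovery from $O(k+\log|\M|)$ measurements goes back to \cite{baraniuk,blumensath}. Hegde, Indyk and Schmidt introduced head and tail approximations \cite{his} and built them for graphs \cite{hisgraph}. Zhou and Chen \cite{zhou} extended their use to nonlinear costs. Jain, Rao and Dhillon \cite{jrd} used greedy projections for overlapping groups. Proposition~\ref{prop:iht} belongs to this line of work and is not new.

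\medskip
\noindent\textbf{B. Norm-based recovery.} General constructions of norms appear in \cite{bach,crpw,ob}. The closest work to ours is that of Traonmilin, Gribonval and Vaiter \cite{tgv}, who ask for the best convex regularizer of a model. They prove that the $\ell_1$ and nuclear norms are optimal under restricted isometry criteria, and they note that a convex regularizer may be hard to evaluate. Limitations are known for combinations of norms \cite{oymak} and for symmetric convex penalties in regression \cite{cm}. Chandrasekaran and Jordan \cite{cj} compare running time and sample size across particular convex relaxations. We know of no earlier result that separates projections from all efficiently evaluable convex regularizers.

Rao, Recht and Nowak \cite{rrn} state an $O(s(B+\log M))$ bound for the latent group lasso \cite{jov} with arbitrary overlaps, which would conflict with Theorem~\ref{thm:groups}. That bound does not hold in this generality. For the groups $\{1,i\}$ with $2\le i\le n$, the norm equals $(x_1^2+(\sum_{i\ge2}|x_i|)^2)^{1/2}$. It is differentiable at the first basis vector, so it almost surely fails to recover that vector from $m<n$ measurements.

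\medskip
\noindent\textbf{C. Lower bound techniques.} Hiding a random set from an oracle is a standard method in submodular optimization \cite{sf}. The halfspace step in Lemma~\ref{lem:hide} is an $\epsilon$-net argument \cite{hw}. Our removal of advice is in the spirit of presampling for random oracles \cite{unruh}. Passing from random constraints to hidden dense substructures follows Feige \cite{feige}. The new ingredients are the row test and the two constructions that conceal the rows.

\section{Conclusion}\label{sec:conc}

Projection-based and norm-based methods need not be equally powerful once computation is counted. A norm that recovers a model well must recognize averages of its signals, and a projection need not. Relative to an exact projection oracle, this difference can cost the entire benefit of the model. Under Hypothesis~\ref{hyp}, polynomial-time norms also lose an unbounded factor for overlapping groups and for directed connected subgraphs. We have not determined how fast that factor grows, or whether the full logarithmic gap occurs for an explicit model with a polynomial-time exact projection.

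\end{document}
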